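# The Privacy Cost of SMOTE: An Exact Answer and a Dimension-Free Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMOTE balances a dataset by interpolating between minority records and their $k$ nearest neighbors. Rosenblatt et al. bounded the privacy loss of running an $\epsilon$-differentially private learner after SMOTE by a quantity exponential in the dimension $d$. We determine this loss exactly. With $m$ synthetic points per minority record and a large enough minority class, it equals $(1+m)\epsilon+2kK(d)m\log(1+(e^\epsilon-1)/k)$, where $K(d)$ is the kissing number. We then remove the dependence on dimension. Our algorithm, Capped SMOTE, has exactly the output distribution of SMOTE whenever no record is a neighbor of more than $L$ others. For $\epsilon\le1$, its loss is $O(\epsilon mL/k)$ on all datasets in all dimensions, which is optimal up to a constant factor. On large samples from any density, it reproduces all but an $\eta$ fraction of SMOTE's points with loss $O(\epsilon m(1+\log(1/\eta)/k))$. For fixed $\eta$, this is the same order as the cost of duplicating minority records.

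## 1 Introduction

In *imbalanced learning*, the class of greatest interest supplies few of the training examples. Screening for an uncommon disease is a typical case, and the records involved are often confidential. A standard remedy for imbalance is SMOTE [5], which creates new minority examples between existing ones and their nearest neighbors. A standard remedy for disclosure is to train with differential privacy (DP) [7].

The two remedies interact badly. A private learner protects one row of its input, but after SMOTE one person can influence many rows. For example, a minority record at the center of a well-spread shell of other records is a nearest neighbor of all of them. Such records are called *hubs* [17], and the shell can have exponentially many points in the dimension. Rosenblatt, Lut, Turok, Avella-Medina and Cummings [18] derived an exponential upper bound on the resulting privacy loss, and concluded that SMOTE is unsuitable for private learning.

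This leaves two questions. What is the true loss? And must it be paid when the data at hand contain no large hubs?

### 1.1 Our Contributions

In Section 3.1, we find the exact worst-case pure-DP loss of SMOTE, and the leading term of its approximate-DP loss (Theorem 1). For small $\epsilon$, each affected synthetic point costs about $k$ times less than in the pure-DP analysis of [18]. The matching lower bound proves that the loss really is exponential. It also shows that the constants printed in [18] need correcting.

In Section 3.2, we replace the exponential factor by one independent of dimension and sample size (Theorem 5). Capped SMOTE is a polynomial-time pre-processing step that works with any private learner. Its privacy guarantee makes no assumption on the geometry of the data. It coincides with SMOTE when there are no large hubs, and no algorithm with this property can do better by more than a constant factor.

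In Section 3.3, we show that for random data the cap can also be chosen independently of the dimension (Proposition 7).

### 1.2 Related Work

**SMOTE and privacy.** The closest work is Theorem 5 of [18], from which we take the problem, the connection with kissing numbers, and the idea of counting changed points by a binomial variable. We know of no later improvement of that theorem. Lut [11] gave a private variant of SMOTE that interpolates between cells of a noisy grid histogram. Hu, Sanyal and Schölkopf [9] account for non-private pre-processing, such as imputation and deduplication, through its sensitivity. Ganev et al. [8] reconstruct records from released SMOTE output. In our setting the synthetic points stay secret and only the learner's output is released.

**Differential privacy and sampling.** The one-row estimate in Lemma 2 is the familiar calculation behind amplification by subsampling. See Balle, Barthe and Gaboardi [2], and Schuchardt et al. [20] for groups.

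**Bounding degrees in graphs.** Extending an algorithm from bounded-degree graphs to all graphs is a central idea in node privacy [3, 10]. Our greedy scan, and the chain of changes used to analyze it, follow Day, Li and Lyu [6]. Aden-Ali et al. [1] recently constructed projections onto bounded-degree weighted graphs that are stable when one node changes. Our rule is in the same spirit, including its use of fractional weights. Their guarantee does not apply directly here, because changing one record can alter $K(d)$ vertex-disjoint arcs of the nearest-neighbor graph. Finally, the extension theorem of Borgs et al. [4] extends any pure-DP algorithm from a restricted domain, but it provides neither an efficient algorithm nor a pre-processing step.

## 2 Preliminaries

**Imbalanced Learning.** A dataset $D$ consists of $n$ rows $(x_i,y_i)\in[-R,R]^d\times\{0,1\}$. Rows labeled $1$ form the minority. The number $N$ of synthetic points, the number $k$ of neighbors, and an integer $n_1\ge k+1$ are public. We consider datasets with at least $n_1$ minority rows and put $m=\lceil N/n_1\rceil$.

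**Nearest Neighbors.** Each minority row ranks the other minority rows by Euclidean distance. Ties are broken by a fixed total order on locations in $\mathbb R^d$, and then by index. The first $k$ rows form its *list*. The graph $G(D)$ has an arc $(i,j)$ when $j$ is in the list of $i$, and $\deg_j$ is the in-degree of $j$. The average in-degree is $k$. We measure hubs by the *excess*
$$H_L(D)=\sum_j(\deg_j-L)_+ .$$

The kissing number $K(d)$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$. It lies between $2^{(0.2075-o(1))d}$ [21] and $2^{(0.397+o(1))d}$ [16, 19]. Also $K(4)=24$ [14], $K(8)=240$ and $K(24)=196560$ [12, 15].

**Oversampling.** A *partner rule* assigns to each minority row $i$ a distribution $\pi_i$ on $[-R,R]^d$, depending on $D$. The associated oversampler cycles through the minority rows in index order for $N$ steps. At a step with *anchor* $i$, it draws $x'\sim\pi_i$ and a uniform $\omega\in[0,1]^d$, and outputs $x_i+\omega\circ(x'-x_i)$ with label $1$. Here $\circ$ is the coordinatewise product, and all draws are independent.

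SMOTE takes $\pi_i$ uniform on the list of $i$, as in [18]. All our proofs also apply when one uniform coefficient is shared by all coordinates.

**Differential Privacy.** Datasets are *neighbors* if they differ in one row, whether in its features, its label or both. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP [7] if
$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$
for all neighbors $D,D'$ and events $S$. We write $\epsilon$-DP when $\delta=0$, and take $\epsilon>0$ throughout.

The *pipeline* runs $\mathcal M$ on $D$ together with the $N$ synthetic rows. We assume that $\mathcal M$ ignores row order. Shuffling its input enforces this at no privacy cost, and the assumption is needed only when a label changes. We abbreviate
$$U(\mu,\delta)=\epsilon\Big(1+m+\mu+\sqrt{2\mu\log(1/\delta)}+\log(1/\delta)\Big).$$

## 3 Pre-processing with SMOTE for Private Imbalanced Learning

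We first analyze SMOTE unchanged, and then modify it only where hubs occur. Full proofs are in Appendix A.

### 3.1 SMOTE

**Theorem 1.** *Let $K=K(d)$, $\mu=2Km$, and*
$$\epsilon^*=(1+m)\epsilon+2kKm\log\Big(1+\frac{e^\epsilon-1}{k}\Big).$$

*(a) For every $\epsilon$-DP algorithm $\mathcal M$, the SMOTE pipeline is $\epsilon^*$-DP. It is also $(U(\mu,\delta),\delta)$-DP for every $\delta\in(0,1)$.*

*(b) Suppose $N=mn_1$ and $n_1\ge(4k+2)K+k+2$. For a suitable tie-breaking order, there is an $\epsilon$-DP algorithm whose pipeline is not $\epsilon'$-DP for any $\epsilon'<\epsilon^*$. For each $\beta\in(0,1/4)$, there is also an $\epsilon$-DP algorithm whose pipeline can be $(\epsilon',\delta)$-DP with $\delta\le\beta$ only if*
$$\epsilon'\ge\epsilon\Big(1+m+\mu-\sqrt{2\mu\log(1/\beta)}\Big)+\log(1-2\sqrt\beta).\tag{1}$$

The upper bound rests on two lemmas. The first charges each synthetic row according to how far its distribution moves.

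**Lemma 2.** *Fix a partner rule and neighbors $D,D'$ that differ in row $r$. Let $Z,Z'$ be the augmented datasets. For each minority row $i\ne r$, let $p_i$ be the total variation distance between its two partner distributions. The following hold for every event $S$.*

*(a) If $\mathcal M$ is $(\epsilon,\delta_0)$-DP and $\epsilon'\ge(1+m)\epsilon+m\sum_i\log(1+p_i(e^\epsilon-1))$, then*
$$\Pr[\mathcal M(Z)\in S]\le e^{\epsilon'}\Pr[\mathcal M(Z')\in S]+\delta_0\frac{e^{\epsilon'}-1}{e^\epsilon-1}.$$

*(b) If $\mathcal M$ is $\epsilon$-DP, $m\sum_ip_i\le\mu$ and $\delta\in(0,1)$, then*
$$\Pr[\mathcal M(Z)\in S]\le e^{U(\mu,\delta)}\Pr[\mathcal M(Z')\in S]+\delta.$$

By part (a), our pure-DP upper bounds extend to $(\epsilon,\delta_0)$-DP learners such as DP-SGD, with the displayed additive term. The second lemma is the classical in-degree bound [13, 18], in a form that allows repeated points.

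**Lemma 3.** *A minority row that is ranked after all other rows at its own location belongs to at most $kK(d)$ lists.*

For the lower bound, we move one record between the centers of two shells. We arrange that every resulting change is visible to a single counting query.

**Lemma 4.** *Let $1\le c\le K(d)$ be an integer, $n_1\ge(4k+2)c+k+2$ and $N=mn_1$. There are a tie-breaking order, a set $A\subset\mathbb R^d$ and neighbors $D,D'$ with the following properties. They have the same labels, exactly $n_1$ minority rows, and all in-degrees at most $k\max\{c,2\}$. After SMOTE, the number of minority rows in $A$ is distributed as $1+m+\mathrm{Bin}(2kcm,1/k)$ under $D$, and is almost surely $0$ under $D'$.*

**Comparison with the earlier bound.** The proof of Theorem 5 in [18] arrives at a pure loss of $\epsilon(1+kKm)$, and at the approximate guarantee
$$\Big((1+\gamma)\epsilon Km,\ \exp\big(Km\big(k\epsilon-\tfrac{\gamma^2}{2+\gamma}\big)\big)\Big).$$
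It treats the insertion of one record and does not count the points anchored at that record. Covering replacements and those points accounts for our factor $2$ and our term $m\epsilon$.

With the same accounting on both sides, Theorem 1 replaces $k\epsilon$ by $k\log(1+(e^\epsilon-1)/k)\le e^\epsilon-1$. In the approximate case, the earlier $\delta$ is below $1$ only if $\gamma>k\epsilon$. Our relative overhead tends to zero as $Km\to\infty$, for any fixed $\epsilon$ and $\delta$.

The printed statement in [18] uses $2^{0.4042d}$ in place of $kK(d)$ in the privacy loss. This drops a factor $k$ and applies an asymptotic estimate at finite $d$. By Theorem 1(b), the printed pure-DP bound is not valid in general: at $d=24$ we have $2^{0.4042d}<833$, whereas $K(d)=196560$.

### 3.2 Capped SMOTE

Theorem 1 rules out any further gain from better accounting, so the algorithm must change. Deleting the arcs into hubs is not enough. A new hub pushes one old neighbor out of every list it enters, and those losses remain. We instead let a hub turn anchors away, so that they keep their next choices.

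> **Algorithm 1: Capped SMOTE**
>
> **Input:** dataset $D$; public integers $N$, $k$ and $L\ge k$.
>
> **Output:** $N$ synthetic minority rows.
>
> 1. Sort all arcs $(i,j)$ between distinct minority rows by length, then by the tie-breaking order of $x_j$, then by $j$, then by $i$.
> 2. Scan the arcs in order. Accept $(i,j)$ if fewer than $k$ accepted arcs leave $i$ and fewer than $2L$ accepted arcs enter $j$.
> 3. Let $\ell_j$ be the final number of accepted arcs entering $j$. Set $w_{ij}=\min\{1,\,2-\ell_j/L\}$ for accepted arcs, and $w_{ij}=0$ otherwise.
> 4. Oversample with the rule that gives anchor $i$ the partner $x_j$ with probability $w_{ij}/k$, and the partner $x_i$ with the remaining probability.

An anchor that is its own partner is simply duplicated. With $n'$ minority rows, Steps 1–3 take time $O(n'^2(d+\log n'))$.

**Theorem 5.** *Let $\mu_L=m(8L/k+4)$.*

*(a) (Privacy.) In every dimension and for every $\epsilon$-DP algorithm $\mathcal M$, the Capped SMOTE pipeline is $\epsilon'$-DP with*
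$$\epsilon'=(1+m)\epsilon+\mu_L(e^\epsilon-1).$$
*It is also $(U(\mu_L,\delta),\delta)$-DP for every $\delta\in(0,1)$.*

*(b) (Fidelity.) On every dataset $D$, SMOTE and Capped SMOTE can be coupled so that the expected number of differing points is at most $3mH_L(D)/k$. In particular, their outputs have the same distribution if all in-degrees are at most $L$.*

*(c) (Optimality.) Let $c=\lfloor L/k\rfloor$. Suppose $2\le c\le K(d)$, $n_1\ge(4k+2)c+k+2$ and $N=mn_1$, and use the tie-breaking order of Lemma 4. Consider any pre-processing algorithm that has the output distribution of SMOTE whenever $H_L(D)=0$. For some $\epsilon$-DP learner, its pipeline has pure loss at least $(1+m+2cm)\epsilon$. The approximate-DP lower bound (1) also holds for it, with $\mu=2cm$.*

For $\epsilon\le1$, the pure bounds in (a) and (c) are within an absolute constant factor. Their ratio tends to $4$ as $\epsilon\to0$ and $L/k\to\infty$.

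The difficulty in part (a) is that one change can start an arbitrarily long chain of reassignments in Step 2. However, such a chain can pass only through rows that are full, and Step 3 gives arcs into full rows weight zero. Only the end of the chain affects the output.

To state this precisely, consider a finite bipartite graph of *sources* and *targets*, with ordered arcs. Each vertex has a nonnegative integer capacity, and target capacities are at most $2L$. The greedy scan accepts an arc when both endpoints have capacity left. An accepted arc into $j$ receives weight $\min\{1,\rho_j/L\}$, where $\rho_j$ is the capacity left at $j$ at the end. Other arcs receive weight $0$.

**Lemma 6.** *Changing one capacity by one, within these limits, changes the weight vector by at most $2$ in $\ell_1$ norm.*

Replacing a record amounts to $2(2L+k)$ such changes, which gives part (a). The argument uses no geometry, so parts (a) and (b) hold for any distance function.

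| Pre-processing | $d=4$ | $d=8$ | $d=24$ |
|---|---|---|---|
| Duplication | 2 | 2 | 2 |
| SMOTE (exact for large $n_1$) | 50 | 482 | 393,122 |
| Capped SMOTE, $L=25$ (upper bound) | 46 | 46 | 46 |

*Table 1: The factor by which pre-processing multiplies the pure privacy loss, for $k=5$, $m=1$ and $\epsilon\to0$.*

### 3.3 Choosing the Cap for Random Data

Suppose now that there are exactly $n_1$ minority rows, drawn independently from a distribution $P$. Write $B(x,r)$ for a closed ball. For $\kappa\ge1$, call $P$ *$\kappa$-balanced* if two conditions hold for all $x,y$ in its support:

- The distance from $x$ to a sample from $P$ has no atoms.
- $P(B(y,r))\le\kappa P(B(x,r))$, where $r=\|x-y\|$.

For example, take a density on the unit sphere of $\mathbb R^d$, $d\ge2$, whose maximum is at most $\kappa$ times its minimum. It is $\kappa$-balanced regardless of $d$.

**Proposition 7.** *Let $\tau_\kappa=\Pr[\mathrm{Bin}(L,\frac1{1+\kappa})<k]$.*

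*(a) If $P$ is $\kappa$-balanced, then $\mathbb E H_L(D)\le kn_1\tau_\kappa$ for every $n_1$.*

*(b) If $P$ has any density on $\mathbb R^d$, then $\limsup_{n_1\to\infty}\mathbb E H_L(D)/(kn_1)\le\tau_1$.*

Take $N=mn_1$. By Theorem 5(b), the expected fraction of synthetic points that differ from SMOTE's is at most $3\tau_\kappa$ in case (a), and asymptotically at most $3\tau_1$ in case (b). A Chernoff bound gives $\tau_\kappa\le e^{-L/(8(1+\kappa))}$ once $L\ge2(1+\kappa)k$. The fraction is therefore at most $\eta$ for
$$L=\big\lceil(1+\kappa)\max\{2k,\ 8\log(3/\eta)\}\big\rceil ,$$
with $\kappa=1$ in case (b). For $\epsilon\le1$, the corresponding privacy loss is $O(\epsilon m\kappa(1+\log(1/\eta)/k))$. For the parameters of Table 1, $3\tau_1=45828/2^{25}<0.14\%$.

In case (a), replacing $3/\eta$ by $kn_1/\eta$ gives $H_L(D)=0$ with probability at least $1-\eta$. On that event the whole output is distributed exactly as SMOTE's. These distributional assumptions affect only fidelity. The privacy guarantee holds even if they fail.

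## 4 Conclusion

The worst-case privacy loss of SMOTE is determined by the kissing number. This cost comes from SMOTE's behavior on datasets with large hubs. Changing that behavior alone gives a dimension-free guarantee that is optimal up to a constant.

Some limitations remain. The factor $m$ is unavoidable for any algorithm that agrees with SMOTE in this way. The convergence in Proposition 7(b) may be slow in high dimension, and we have not evaluated Capped SMOTE empirically. The best possible constant in Theorem 5 is open.

## Appendix A: Proofs for the Pre-processing Methods

### A.1 SMOTE

**Proof of Lemma 2.** We first pair the rows of $Z$ with those of $Z'$. If row $r$ keeps its label, the two sequences of anchors coincide, and $r$ is an anchor at most $m$ times.

Suppose instead that $r$ joins the minority; the reverse case is symmetric. Among $n'$ minority rows, the one in position $q$ is used $|\{t\in\mathbb Z_{\ge0}:q+tn'\le N\}|$ times. Inserting $r$ increases $n'$ and decreases no position, so no old anchor is used more often than before. The total number of uses lost by old anchors equals the number of uses of $r$, which is at most $m$.

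In every case we can therefore reorder the rows so that all but at most $m$ synthetic rows are paired with a row having the same anchor $i\ne r$. The two distributions in such a pair are within $p_i$ in total variation, and each $i$ accounts for at most $m$ pairs. For row $r$ and the remaining synthetic rows, we bound the distance by $1$. The other original rows are identical. Within each of $Z$ and $Z'$, the rows are independent.

(a) Let $f(z)=\Pr[\mathcal M(z)\in S]+\delta_0/(e^\epsilon-1)$. Then $f(z)\le e^\epsilon f(z')$ for neighbors $z,z'$. Change the row distributions from those of $Z'$ to those of $Z$, one at a time. At each step, integrating out the other rows leaves a function $\psi\ge0$ of one row with $\sup\psi\le e^\epsilon\inf\psi$. If the two distributions $Q,Q'$ of this row are within $p$, then
$$\mathbb E_Q\psi-\mathbb E_{Q'}\psi\le p(\sup\psi-\inf\psi)\le p(e^\epsilon-1)\,\mathbb E_{Q'}\psi .$$
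Multiplying the factors $1+p(e^\epsilon-1)$ gives $\mathbb Ef(Z)\le e^{\epsilon'}\mathbb Ef(Z')$, which is the claim.

(b) Couple each pair of rows maximally, independently across pairs. At most $1+m+Y$ rows then differ, where $Y$ is a sum of independent Bernoulli variables whose mean and variance are at most $\mu$. By Bernstein's inequality,
$$Y\le\mu+\sqrt{2\mu\log(1/\delta)}+\log(1/\delta)$$
except with probability $\delta$. On this event apply group privacy, and off it bound the probability of $S$ by $1$. ∎

**Proof of Lemma 3.** Translate the row $x$ to the origin, and let $q$ other minority rows lie there. If $q>k$, every other row ranks at least $k$ rows ahead of $x$, so $x$ is in no list.

Suppose $q\le k$. Let $V$ consist of the rows away from the origin that list $x$, sorted by increasing norm. If $q=k$, then $V$ is empty. Otherwise, suppose $v$ precedes $u$ in $V$ and their angle is less than $60^\circ$. Then
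$$\|u-v\|^2<\|u\|^2+\|v\|^2-\|u\|\|v\|\le\|u\|^2 .$$
So $u$ ranks $v$ ahead of $x$. It also ranks the $q$ rows at the origin ahead of $x$. Hence each $u$ has at most $k-q-1$ such predecessors.

Greedy coloring now splits $V$ into $k-q$ classes, each with pairwise angles at least $60^\circ$. Each class has at most $K(d)$ members. Thus $x$ belongs to at most $q+(k-q)K(d)\le kK(d)$ lists. ∎

**Proof of Theorem 1(a).** Let $D,D'$ differ in row $r$. Ranking $r$ after the other rows at its location changes no partner distribution on $\mathbb R^d$, so we do this in both datasets.

For a minority row $i\ne r$, both lists contain its $k-1$ highest-ranked rows other than $r$. Hence $p_i\le1/k$. Moreover, $p_i=0$ unless one of the two lists contains $r$. By Lemma 3, at most $2kK$ of the $p_i$ are nonzero. Both claims follow from Lemma 2. ∎

**Proof of Lemma 4.** Choose unit vectors $v_1,\dots,v_c$ with pairwise inner products at most $1/2$, and centers $o_1,o_2$ at distance $10$. Place the minority rows as follows.

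- For each center $o$ and each $a\le c$, put $k$ *inner* rows at $o+v_a$ and $k+1$ *outer* rows at $o+2v_a$.
- Put one *moving* row at $o_1$ in $D$ and at $o_2$ in $D'$.
- At least $k+1$ rows remain. Split them into *padding* groups of sizes between $k+1$ and $2k+1$. Put each group at its own location, at distance at least $10$ from both centers.

The majority rows are arbitrary and the same in both datasets. Ties favor centers first and outer locations second. A final rescaling fits the construction into $[-R,R]^d$.

Outer and padding rows list only rows at their own location. The moving row lists $k$ inner rows around its center. An inner row at $o+v_a$ first lists the other $k-1$ rows at that location. All remaining rows are at distance at least $1$ from it. Since $\|2v_b-v_a\|^2\ge3$ for $b\ne a$, the only centers or outer locations at distance exactly $1$ are $o$ and $o+2v_a$. Its last neighbor is therefore the moving row if that row is at $o$, and an outer row at $o+2v_a$ otherwise.

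It follows that the moving row has in-degree $kc$, inner rows have in-degree at most $k$, and all other rows have in-degree at most $2k$.

Define
$$A=\{z:\|z-o_1\|<1\}\cup\{z:1<\|z-o_2\|<2\}.$$
No inner, outer or padding location lies in $A$. Almost surely, interpolating between $o$ and $o+v_a$ gives a point at distance less than $1$ from $o$. Interpolating between $o+v_a$ and $o+2v_a$ gives a point at distance strictly between $1$ and $2$.

Under $D'$, no minority row therefore falls in $A$. Under $D$, the moving row and its $m$ synthetic points lie in $A$. Each of the $2kcm$ points with an inner anchor lies in $A$ exactly when the last neighbor is chosen. These events are independent and have probability $1/k$. No other minority row lies in $A$. ∎

**Proof of Theorem 1(b).** We argue for any $c$ allowed by Lemma 4; the theorem is the case $c=K$. Let $a(z)$ count the minority rows of $z$ in $A$. It changes by at most $1$ between neighbors. Put $W=1+m+\mathrm{Bin}(2kcm,1/k)$ and $\mu=2cm$.

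Let $\mathcal M$ output $1$ with probability $f(z)=\frac12e^{\epsilon(a(z)-n-N)}\le\frac12$, and $0$ otherwise. Between neighbors, $f$ changes by a factor of at most $e^\epsilon$, and $1-f$ by a factor of at most $2-e^{-\epsilon}\le e^\epsilon$. So $\mathcal M$ is $\epsilon$-DP. The probabilities that the pipeline outputs $1$ on $D$ and on $D'$ have ratio
$$\mathbb Ee^{\epsilon W}=e^{(1+m)\epsilon}\Big(1+\frac{e^\epsilon-1}k\Big)^{2kcm}.\tag{2}$$
For $c=K$, this equals $e^{\epsilon^*}$.

For the second claim, put $b=1+m+\mu-\sqrt{2\mu\log(1/\beta)}$. A Chernoff bound gives $\Pr[W\ge b]\ge1-\beta$. Let $\mathcal M$ output a bit whose odds of being $1$ are $\sqrt\beta\,e^{\epsilon(a(z)-b)}$. Between neighbors the odds change by a factor of at most $e^\epsilon$, so $\mathcal M$ is $\epsilon$-DP.

On $D$, the pipeline outputs $1$ with probability at least
$$(1-\beta)\frac{\sqrt\beta}{1+\sqrt\beta}=\sqrt\beta-\beta .$$
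On $D'$, it does so with probability at most $\sqrt\beta\,e^{-\epsilon b}$. Hence $(\epsilon',\delta)$-DP with $\delta\le\beta$ requires $e^{\epsilon'-\epsilon b}\ge1-2\sqrt\beta$, which is (1). ∎

### A.2 Capped SMOTE

**Proof of Lemma 6.** Run the two scans side by side. Call a vertex *closed* if it has no capacity left in either run. We claim that at every time there is a *marked* vertex $v$ with two properties.

1. The remaining capacities differ by exactly one at $v$, and agree everywhere else.
2. Every arc accepted in only one run has a closed target, with at most one exception. An exceptional arc has target $v$, and was accepted in the run with less capacity left at $v$.

Initially, mark the vertex whose capacity was changed. Both properties persist when the runs make the same decision on an arc.

Suppose the runs disagree on an arc. By property 1, one of its endpoints is $v$, and the remaining capacities at $v$ are $0$ and $1$. The run with capacity $1$ accepts the arc, after which $v$ is closed. At the other endpoint $u$, the accepting run now has one unit less than the other run. Move the mark to $u$, which restores property 1.

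Any earlier exceptional arc had target $v$, which is now closed. The new arc has either the closed target $v$, or the target $u$, in which case it becomes the exceptional arc. This restores property 2 and proves the claim.

At the end, consider a target other than $v$. If it is closed, all arcs into it have weight zero in both runs. If not, it has the same accepted arcs and the same remaining capacity in both runs. So weights can differ only on arcs into $v$, and only if $v$ is a target.

In that case, let its remaining capacities be $\rho$ and $\rho+1$, and let $\ell$ arcs into $v$ be accepted in both runs. Then $\ell+\rho\le2L$. If $\rho\ge L$, only the exceptional arc contributes, and it contributes at most $1$. If $\rho<L$, each common arc contributes $1/L$, and the exceptional arc, if present, contributes $\rho/L$. The total is at most $(\ell+\rho)/L\le2$. ∎

**Proof of Theorem 5.** (a) Let $D,D'$ differ in row $r$, and regard the two versions of $r$ as distinct rows. Form a bipartite graph with one source and one target for every minority row of either dataset, and an arc for every ordered pair of distinct rows. Sort the arcs as in Step 1, breaking ties between the two versions of $r$ arbitrarily.

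Give a row that is present source capacity $k$ and target capacity $2L$. Give an absent row zero capacities. For each of $D$ and $D'$, the greedy scan then produces exactly the weights of Algorithm 1, because $\rho_j=2L-\ell_j$ for present rows.

We can pass between the two capacity vectors by at most $2(2L+k)$ unit changes. Lemma 6 gives
$$\sum_{i,j}|w_{ij}-w'_{ij}|\le8L+4k .$$
The probability that anchor $i$ is its own partner changes by at most $\frac1k\sum_j|w_{ij}-w'_{ij}|$. Hence $p_i\le\frac1k\sum_j|w_{ij}-w'_{ij}|$, and so $m\sum_ip_i\le\mu_L$. Now apply Lemma 2 and $\log(1+t)\le t$.

(b) Write $G=G(D)$. Its arcs out of $i$ are the first $k$ arcs out of $i$ in the scan. An arc of $G$ is therefore refused only if its target is full. It follows that
$$e_j:=\ell_j-\min\{\deg_j,2L\}\ge0 .$$
Each source has at most $k$ accepted arcs, so $\sum_j\ell_j\le\sum_j\deg_j$. Therefore
$$\sum_je_j\le\sum_j(\deg_j-2L)_+ .\tag{3}$$

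The weight missing from the arcs of $G$ into $j$ is
$$\Delta_j:=\sum_{i:(i,j)\in G}(1-w_{ij})=\deg_j\cdot\frac{(\ell_j-L)_+}{L}.$$
Indeed, if $j$ is full, all these weights are zero. If it is not, all these arcs are accepted with weight $1-(\ell_j-L)_+/L$.

When $\deg_j\le2L$, we get $\Delta_j\le2(\ell_j-L)_+\le2(\deg_j-L)_++2e_j$. When $\deg_j>2L$, we get $\Delta_j=\deg_j$. By (3),
$$\sum_j\Delta_j\le\sum_{\deg_j\le2L}2(\deg_j-L)_++\sum_{\deg_j>2L}(3\deg_j-4L)\le3H_L(D).$$

For anchor $i$, the partners chosen by the two algorithms can be coupled to differ with probability at most $\frac1k\sum_{j:(i,j)\in G}(1-w_{ij})$. Use the same interpolation coefficients in both. Each anchor is used at most $m$ times, so the expected number of differing points is at most $\frac mk\sum_j\Delta_j\le3mH_L(D)/k$.

(c) Both datasets of Lemma 4 have all in-degrees at most $kc\le L$. The given algorithm therefore acts as SMOTE on both, and the proof of Theorem 1(b) applies. This yields (1) with $\mu=2cm$. Since $(1+(e^\epsilon-1)/k)^k\ge e^\epsilon$, equation (2) gives a pure loss of at least $(1+m+2cm)\epsilon$. ∎

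### A.3 Choosing the Cap for Random Data

**Proof of Proposition 7.** Call an arc $(i,j)$ of $G(D)$ *long* if at least $L$ minority rows other than $i$ and $j$ lie in $B(x_j,\|x_i-x_j\|)$. Among any $L+1$ arcs into $j$, one of greatest length is long. Hence $H_L(D)$ is at most the number of long arcs. We may assume $n_1\ge L+2$, since otherwise there are none.

Fix a row and a rank $s\le k$, and condition on the row's location $x$. For the other rows $j$, the variables $\xi_j=P(B(x,\|x-x_j\|))$ are independent and uniform on $[0,1]$. Write $\xi_{(1)}<\xi_{(2)}<\cdots$ for their order statistics.

Condition further on the identities and locations of the $s$ nearest rows. Let $y$ be the $s$-th, and put $r=\|x-y\|$ and $a=\xi_{(s)}=P(B(x,r))$. The remaining rows are independent samples from $P$ conditioned to lie outside $B(x,r)$. For the arc from $x$ to $y$ to be long, at least $L-s+1$ of them must fall in $B(y,r)$.

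Let $E$ be the event $P(B(y,r))\le\kappa a$, which is determined by the conditioning. On $E$, each remaining row falls in $B(y,r)$ with probability at most $\min\{1,\kappa a/(1-a)\}$. This is exactly the conditional probability that its variable $\xi_j$ is at most $(1+\kappa)a$. Comparing the two binomial counts and averaging gives
$$\Pr[\text{the arc is long and }E\text{ holds}]\le\Pr[\xi_{(L+1)}\le(1+\kappa)\xi_{(s)}].$$

Given $\xi_{(L+1)}$, the $L$ smaller values are distributed as independent uniform points of $[0,\xi_{(L+1)}]$. The event on the right says that fewer than $s$ of them lie below $\xi_{(L+1)}/(1+\kappa)$. Its probability is at most $\tau_\kappa$. Hence
$$\Pr[\text{the arc is long}]\le\tau_\kappa+\Pr[E^c].\tag{4}$$

(a) Here $E$ holds almost surely. Summing (4) over the $n_1$ rows and $k$ ranks gives the claim.

(b) Fix $\kappa>1$. By the Lebesgue differentiation theorem, $P$-almost every $x$ is a Lebesgue point at which the density is positive. For such $x$, the inclusion $B(y,r)\subset B(x,2r)$ shows that
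$$\frac{P(B(y,r))}{P(B(x,r))}\to1\quad\text{as }r\to0,$$
uniformly over $y$ with $\|y-x\|=r$. The distance from $x$ to its $s$-th neighbor tends to $0$ in probability as $n_1\to\infty$. By dominated convergence, $\Pr[E^c]\to0$.

Summing (4) gives $\limsup\mathbb EH_L(D)/(kn_1)\le\tau_\kappa$. Letting $\kappa\downarrow1$ completes the proof. ∎
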